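# The Price of Additive Noise for Private Decisions with Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan and Vadhan showed that every $f$-DP test can be obtained, with no loss of privacy, by adding canonical noise to one statistic and post-processing. We determine how far this extends to mechanisms with $k$ outcomes. We allow a statistic of any dimension and data-independent noise with any joint law, require the output distribution to be reproduced exactly, and ask by what factor the privacy parameter must grow.

We consider guarantees defined by a symmetric log-concave noise with full support and a doubling hazard rate. For each of them we find this factor up to powers of $\log k$, in the worst case over privacy levels and finite connected adjacency graphs. It is $k^{1/4}$ for Gaussian DP and $k^{1/2}$ for pure DP, and every exponent in between occurs. These lower bounds use small privacy parameters. For Gaussian DP the exponent is also $1/4$ under Hamming adjacency. Attaining it requires non-Gaussian noise, since Gaussian noise can lose a factor of order $\sqrt k$ at every privacy level.

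## 1. Introduction

Differential privacy (DP), due to Dwork et al. (2006), asks that a randomized release look nearly the same on any two adjacent databases. In the $f$-DP framework of Dong, Roth and Su (2022), this is expressed by a lower bound $f$ on the errors of any test between the two databases. Pure DP and Gaussian DP (GDP) are special cases.

The simplest way to meet such a guarantee is to add data-independent noise to a statistic. Awan and Vadhan (2023) attached a *canonical noise distribution* (CND) to every nontrivial symmetric $f$, and proved that binary decisions never need anything else. If $\phi$ is an $f$-DP test and $N$ is drawn from a CND $F$, then $F^{-1}(\phi(x))+N$ is $f$-DP, and its sign reproduces the decision of the test (their Theorem 4.5). This is the source of their free $p$-values. They also raised the questions of vector-valued CNDs and of using CNDs in more complex mechanisms.

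In this paper we ask how far their representation can be extended. A procedure that reports which of several hypotheses to reject has $k>2$ outcomes. Is it still a post-processing of a single release $S(x)+N$ with comparable privacy? We place no restriction on $S$, on its dimension, or on the law of $N$, so every multivariate CND is a candidate. We call the worst-case increase in the privacy parameter the *price of additive noise*. It equals one when $k=2$.

We show that the price is polynomial in $k$, and we determine it up to logarithmic factors for every *regular* guarantee (Definition 2.1). The answer is $\sqrt{\lambda_k}$, where $\lambda_k$ is an explicit function of the canonical noise. For example:

| Guarantee | Price, up to powers of $\log k$ |
|---|---|
| Pure DP | $k^{1/2}$ |
| Canonical density $\propto e^{-\lvert x\rvert^q}$, $1\le q\le 2$ | $k^{1/(2q)}$ |
| GDP, and the same family with $q\ge2$ | $k^{1/4}$ |

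The worst case is over privacy levels and finite connected adjacency graphs, and the lower bounds use small privacy parameters. The last row also holds for the Hamming adjacency used by Awan and Vadhan. Under GDP, restricting to Gaussian noise raises the price to at least $\sqrt{k-1}/7$. So the noise that is lossless for two outcomes is far from the best choice for many.

The lower bound rests on the fact that translations commute. A private release must be almost blind to some long move of the data. In an additive mechanism, that move can be transplanted to a database where it should have changed the decision. The matching construction combines a sparse, precise release of a sampled outcome with a dense, crude release that screens out implausible outcomes. One canonical-noise test then makes the output law exact.

**Organization.** Section 2 gives background, and Section 3 defines the price and states the main results. Section 4 develops the lower bounds and Section 5 the construction. Section 6 discusses open questions. Proofs that are only sketched in the text are given in full in the Appendix.

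**Related work.** The closest result is the case $k=2$ of Awan and Vadhan (2023). Awan and Dong (2022) characterized the guarantees that have log-concave CNDs and constructed multivariate CNDs. They also showed that pure DP has no multivariate CND. We know of no published bounds on the price for $k>2$ with unrestricted noise.

Several results show that additive noise suffices for particular goals. Ghosh, Roughgarden and Sundararajan (2012) prove this for Bayesian utility with one count, and Bhaskara et al. (2012) prove it, up to constants, for the worst-case error of linear queries. Hillebrand et al. (2026) post-process discrete Laplace noise into other standard noises. Steinke (2025) asked whether *adaptive* Gaussian queries can match the exponential mechanism of McSherry and Talwar (2007), and Leeman and Manurangsi (2026) nearly matched its expected error. Our question concerns one release, arbitrary noise, and the whole output law.

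Our proofs borrow several ideas. Lemma 4.4 is an inequality of metric cotype type, and uses local averaging as in Mendel and Naor (2008). Lemma 4.5 uses the score calculation behind fingerprinting bounds (Dwork et al., 2015). Races of exponential clocks are a standard form of correlated sampling (Buchbinder, Naor and Schwartz, 2013), and correlated sampling was applied to privacy by Ghazi, Kumar and Manurangsi (2021). Releasing a winner through its margin follows the stability approach of Dwork and Lei (2009). The noise of Lemma 5.2 is a relative of the mechanisms of Steinke and Ullman (2016) and Dagan and Kur (2022).

## 2. Background

Logarithms are natural, and $e_i$ is a coordinate vector. We write $\|P-Q\|$ for the $L^1$ distance between measures, so that $\mathrm{TV}(P,Q)=\|P-Q\|/2$.

### 2.1. Differential privacy

A *database space* is a finite connected graph $\mathcal D$, whose edges join adjacent databases. A *Hamming space* is $\mathcal X^n$, with $\mathcal X$ finite and two databases adjacent when they differ in one record.

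The tradeoff function $T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism $M$ is *$f$-DP* if $T(M(x),M(x'))\ge f$ for all adjacent $x,x'$. We use Blackwell's theorem in the following form (Dong, Roth and Su, 2022, Theorem 2.10): $T(P,Q)\ge T(P',Q')$ if and only if some Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$.

### 2.2. Log-concave guarantees

**Definition 2.1.** Let $F$ be a cdf with density $F'=e^{-V}$, where $V:\mathbb R\to\mathbb R$ is even and convex. Let $r(x)=F'(x)/F(-x)$ be its hazard rate. We call $F$ *regular* if there is a constant $A$ with $r(2x)\le Ar(x)$ for all $x\ge0$. The associated guarantees are
$$f_\mu(\alpha)=T(F,F(\cdot-\mu))(\alpha)=F(F^{-1}(1-\alpha)-\mu),\qquad \mu>0.$$

The cdf $F(\mu\,\cdot)$ is a CND for $f_\mu$, and Gaussian $F$ gives GDP. Rescaling $F$ only rescales $\mu$, so we normalize $F'(0)=1/2$.

By the formula for $f_\mu$, a mechanism is $f_\mu$-DP exactly when
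$$\big|F^{-1}(P(M(x)\in E))-F^{-1}(P(M(x')\in E))\big|\le\mu \tag{1}$$
for all adjacent $x,x'$ and all events $E$. Here equal infinite values have difference zero. Since $f_\mu$ is convex, (1) for events is equivalent to (1) for randomized tests.

We will use the functions
$$I(p)=F'(F^{-1}(p)),\qquad h(p)=I(p)/p,\qquad \tau(x)=2F(-x).$$
The function $I$ is concave and symmetric about $1/2$, and $\min\{p,1-p\}\le I(p)\le1/2$. Hence $h$ is decreasing, and $r(x)=h(F(-x))$ increases from $r(0)=1$. Since $\tau(x)=\exp(-\int_0^xr)$, for $x\ge0$ we have
$$\tau(x)\le e^{-x},\qquad \tau(2x)\le\tau(x)^2,\qquad \log(1/\tau(x))\le x\,r(x). \tag{2}$$
If $p=F(-x)\le1/2$, then $x\le\log(1/p)$ and $F(-x-\log k)\le p/k$. For regular $F$ it follows that
$$h(p)\le r(\log(1/p)),\qquad h(p/k)\le r(x+\log k)\le A\,r(\log k)\,h(p). \tag{3}$$
Regularity also makes $r$ grow at most polynomially. As $|V'(x)|\le r(|x|)$, the Fisher information $\mathcal I_F=\int (V')^2\,dF$ is finite.

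## 3. The price of additive noise

**Definition 3.1.** An *additive mechanism* releases $S(x)+N$, where $S:\mathcal D\to\mathbb R^d$ is any function, $d$ is any dimension, and the law of $N$ does not depend on $x$. It *simulates* $M$ if some randomized map $\mathrm{Proc}$ satisfies $\mathrm{Proc}(S(x)+N)\overset d=M(x)$ for all $x$.

The *price* $C_F(k)$ is the infimum of all $C\ge1$ with the following property. For every $\mu>0$ and every database space, every $f_\mu$-DP mechanism with $k$ outcomes is simulated by an $f_{C\mu}$-DP additive mechanism. Restricting to Hamming spaces defines $C_F^{\mathrm H}(k)\le C_F(k)$.

The statistic and the noise may both be tailored to $M$. Privacy refers to the true tradeoff function of the release, so no choice of composition theorem is involved. The theorem of Awan and Vadhan gives $C_F(2)=1$.

Let $B_k$ be a sum of $k$ independent uniform signs, and put
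$$\lambda_k=\max_{1\le a\le k}\frac{\mathbb E[B_k;\,B_k\ge a]}{I(P(B_k\ge a))}.$$
Informally, $\lambda_k/\mu$ is the noise level needed to release $k$ statistics of sensitivity one. We always have $\sqrt{k/3}\le\mathbb E|B_k|\le\lambda_k\le k$.

**Theorem 3.2.** *For every regular $F$ there is a constant $c$ such that, for all $k\ge2$,*
$$\frac1{27}\sqrt{\frac{\lambda_k}{\log k}}\ \le\ C_F(k)\ \le\ c\,\sqrt{\lambda_k}\,(\log 2k)^c .$$

**Theorem 3.3.** *For every regular $F$ and all $k\ge2$,*
$$C_F^{\mathrm H}(k)\ \ge\ \frac{(k-1)^{1/4}}{16\,\mathcal I_F^{1/4}\sqrt{\log k}} .$$

**Example 3.4.** Let $F'$ be a rescaling of $e^{-|x|^q}$, with $q\ge1$. Then $r(x)\asymp(1+x)^{q-1}$, so $F$ is regular, and $h(e^{-t})\asymp t^{1-1/q}$ for $t\ge\log2$. If $P(B_k\ge a)=e^{-t}$, then $\log2\le t\le k\log 2$, and the sub-Gaussian bound gives $\mathbb E[B_k\mid B_k\ge a]\le\sqrt{2kt}$. Together with the choices $a=1$ and $a=k$, this yields
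$$\lambda_k\asymp k^{1/\min\{q,2\}} .$$
This gives the last two rows of the table. For $q\ge2$, and in particular for GDP, Theorem 3.3 matches the upper bound up to logarithms.

**Example 3.5 (Pure DP).** For Laplace $F$, (1) shows that $f_\mu$-DP implies $(\mu,0)$-DP, which in turn implies $f_{2\mu}$-DP. The price for pure DP is therefore within a factor of two of $C_F(k)$. Here $\lambda_k=k$.

Under GDP one might expect the best noise to be Gaussian. The next result, compared with Theorem 3.2, shows that it is not.

**Proposition 3.6.** *For every $k\ge2$ and $\mu>0$, there is a $\mu$-GDP mechanism with $k$ outcomes on a Hamming space with the following property. Every $\rho$-GDP additive mechanism that simulates it using Gaussian noise, of any dimension and covariance, has $\rho\ge\mu\sqrt{k-1}/7$.*

## 4. Limits of additive mechanisms

In this section $m=k-1$. All three lower bounds use one familiar procedure.

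**Definition 4.1 (Select, then test).** Let $t_1,\dots,t_m$ be statistics of sensitivity at most $\mu/3$. The mechanism $M_t$ selects $i$ with probability proportional to $e^{-t_i(x)}$. It then reports $i$ with probability $F(-t_i(x))$, and reports "no discovery" otherwise.

**Lemma 4.2.** *The mechanism $M_t$ is $f_\mu$-DP.*

*Proof.* Move linearly from $t(x)$ to $t(x')$ in time $\mu/3$. The selection probabilities satisfy $|\dot\pi_i|\le2\pi_i$ and $\sum_i\dot\pi_i=0$. A set of outcomes has probability $a=\sum_i\pi_i\phi_i$, where $\phi_i\in\{0,1,F(-t_i),F(t_i)\}$. By concavity,
$$|\dot a|\le2\min\{a,1-a\}+\sum_i\pi_iI(\phi_i)\le3I(a).$$
So $F^{-1}(a)$ changes by at most $\mu$. ∎

The next lemma is the only step in the lower bounds of Theorems 3.2 and 3.3 that uses additivity.

**Lemma 4.3 (Exchange).** *Suppose that $S(x)+N\sim P_x$ is $f_\rho$-DP and simulates $M_t$. Let $x^+$ satisfy $t_i(x^+)\le0$ and $t_l(x^+)\ge\log m$ for all $l\ne i$. If $x$ is within distance $d$ of $x^+$ and $\mathrm{TV}(P_x,P_{x'})\le1/8$, then*
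$$t_i(x')\le d\rho+\log4 .$$

*Proof.* Let $Q$ be the law of $S(x^+)-S(x)+S(x')+N$. Under $P_{x^+}$, the post-processing reports $i$ with probability at least $1/4$. The pair $(P_{x^+},Q)$ is a translate of $(P_x,P_{x'})$, so under $Q$ it reports $i$ with probability at least $1/8$.

The pair $(Q,P_{x'})$ is a translate of $(P_{x^+},P_x)$. Applying (1) along $d$ edges gives
$$F(-t_i(x'))\ \ge\ P(M_t(x')=i)\ \ge\ F\big(F^{-1}(1/8)-d\rho\big).$$
Finally, $F^{-1}(1/8)\ge-\log4$ by (2). ∎

It remains to find two databases that are far apart in some $t_i$ but have nearly the same release. We do this first on a grid, where $x$ and $x'$ are adjacent if $\|x-x'\|_\infty\le1$.

**Lemma 4.4.** *There are $\ell\in\mathbb N$ and $\rho_0>0$, depending only on $F$ and $m$, such that the following holds for $\rho\le\rho_0$ and $n\ge1$. If $(P_x)$ is $f_\rho$-DP on $\{-1,\dots,n+\ell\}^m$, then some $i$ and some $x\in\{0,\dots,n-1\}^m$ with $x_i=0$ satisfy*
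$$\mathrm{TV}(P_x,P_{x+ne_i})\le\rho\,(n/\lambda_m+\ell).$$

*Proof sketch.* After local averaging, a diagonal step is nearly a signed sum of $m$ coordinate steps. We test it on the event that its signs agree unusually often with the signs of the coordinate derivatives. Privacy then bounds the average coordinate step by a constant times $\rho/\lambda_m$. ∎

For Hamming spaces, take $n$ records in $\{-1,1\}^m$, and let $\Sigma_i(x)$ be the sum of column $i$. Put $\Delta=\sqrt{2n\log(16m)}$.

**Lemma 4.5.** *Let $\Psi$ map this Hamming space into a Hilbert space, with adjacent databases mapped at most $\kappa$ apart. Then there are $i,x,x'$ such that $\Sigma_l(x)\ge-n/2-\Delta$ for all $l$,*
$$\Sigma_i(x)\le-\frac n2+\Delta,\qquad \Sigma_i(x')\ge\frac n2-\Delta,\qquad \|\Psi(x)-\Psi(x')\|\le\kappa\Big(\frac n{\sqrt m}+2\sqrt n\Big).$$

*Proof sketch.* Draw the records from a product distribution. By Bessel's inequality, the mean of $\Psi$ depends weakly on one of the $m$ column means. By the Efron–Stein inequality, $\Psi$ stays close to its mean. ∎

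These lemmas explain the square root in Theorem 3.2. If $\rho=C\mu$, the release overlooks a change of order $\lambda_m/C$ in some $t_i$. Lemma 4.3 bounds that change by a constant times $C\log k$.

**Remark 4.6.** The proofs use only two properties of $M_t$. A clear winner is reported with probability at least $1/4$, and outcome $i$ is reported with probability at most $F(-t_i)$. The lower bounds therefore apply to any additive procedure with these two guarantees.

## 5. Designing a near-optimal additive mechanism

We first let the statistic depend on a published random seed $\omega$. Section 5.3 absorbs the seed into the noise.

### 5.1. Scores and walled noise

We verify privacy by moving continuously between adjacent databases. For a random variable $\xi$ on an atomless probability space, define the norm
$$\|\xi\|_F=\sup_{0<P(E)\le1/2}\frac{\mathbb E[\,|\xi|;E\,]}{I(P(E))}.$$

**Lemma 5.1.** *Let $Z$ be independent of $\omega$ and have density $e^{-U}$, where $U$ is locally Lipschitz and $\mathbb E\|\nabla U(Z)\|<\infty$. Let $S_\omega(s)$ be Lipschitz in $s\in[0,\mu]$, uniformly in $\omega$, and let $P_s$ be the law of $(\omega,S_\omega(s)+Z)$. Suppose that the score $\xi_s=\langle\dot S_\omega(s),\nabla U(Z)\rangle$ satisfies $\|\xi_s\|_F\le\gamma$ for almost every $s$. Then $|\frac d{ds}P_s(E)|\le\gamma I(P_s(E))$ almost everywhere for each event $E$, and $T(P_0,P_\mu)\ge f_{\gamma\mu}$.*

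*Proof.* The density has an integrable gradient, so $P_s(E)$ is Lipschitz with derivative $\mathbb E[\xi_s;\,(\omega,S_\omega(s)+Z)\in E]$. Apply the norm bound to $E$ or its complement, whichever is less likely. It follows that $F^{-1}(P_s(E))$ is $\gamma$-Lipschitz, which gives (1). ∎

Our noise is Laplace inside a cube and has a steep canonical tail outside it.

**Lemma 5.2 (Walled noise).** *Let $L\ge\log 2d$ and $K\ge2$. Let $Z\in\mathbb R^d$ have density $e^{-U}$, where*
$$U(z)=\|z\|_1+V\big(K(\|z\|_\infty-L)_+\big)+\mathrm{const}.$$

1. *For $y\ge0$, $P(\|Z\|_\infty\ge L+y)\le\tau(Ky)$.*
2. *There is a random variable $\xi_0\ge0$, with $\mathbb E\xi_0\le1$ and $\|\xi_0\|_F\le1$, such that $\|\nabla U(Z)-\operatorname{sign}Z\|_1\le K\xi_0$.*
3. *For every fixed $v$, $\|\langle v,\operatorname{sign}Z\rangle\|_F\le2\lambda_d\|v\|_\infty$.*

*Proof sketch.* On the positive half-line, the density of $K(\|Z\|_\infty-L)$ is at most $F'$. The signs of $Z$ are independent and uniform. ∎

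### 5.2. The mechanism

Let $k$ be large, and set
$$R=\sqrt{\lambda_k},\quad \delta=\tau(32R),\quad \nu=\lceil\log(1/\delta)\rceil,\quad L=\log(2\nu k),\quad K=32R/L,\quad \eta=k^{-c_1}.$$
The constant $c_1$ depends only on $F$. Let $Z_1\in\mathbb R^{\nu\times k}$ and $Z_2\in\mathbb R^k$ be walled noises with parameters $L$ and $K$, and let $Z_3\sim F$. The seed consists of a uniform index $\iota\in\{1,\dots,k\}$ and, for each $j\le\nu$ and $i\le k$, the first two points of a unit-rate Poisson process. All of these are independent.

**Algorithm 1.** The input is the law $p$ of $M(x)$, with all $p_i>0$.

1. *Races.* Put $\hat p_i=\max\{p_i,\eta\}$, $w_i=\hat p_i^2/(\hat p_i+k^{-3})$ and $W=\sum_iw_i$. In race $j$, divide the two points of outcome $i$ by $w_i$. Let $i_j$ be the owner of the earliest of the resulting $2k$ times, and let $G_j$ be the log-ratio of the second earliest to the earliest. With $\max\emptyset=0$, set
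$$g_j=\min\{2,\ 10G_j,\ 2\log(\hat p_{i_j}/\eta)\},\qquad b_{j,i}=\mathbf 1\{i=i_j\}\min\{g_j,\ 1,\ 2-\max_{l<j}g_l\}.$$
Release $Y_1=4Lb+Z_1$.
2. *Screen.* Put $u_i=\tau^{-1}(p_i)$, and release $Y_2=(L/R)u+Z_2$.
3. *Provisional outcome.* The *candidate* is the index $i$ of the largest entry $(j,i)$ of $Y_1$. Keep it if its entry in $Y_2$ is at most $3L$. Otherwise replace it by the index of the smallest entry of $Y_2$. Let $q$ be the law of the result, averaged over seed and noise.
4. *Correction.* Put $\theta=(1-\frac1{4k})W$ and $\beta_i=k(p_i-\theta q_i)$. Release $Y_3=F^{-1}(\beta_\iota)+Z_3$. Output $\iota$ if $Y_3\ge0$, and the provisional outcome otherwise.

A race with $g_j=2$ switches off all later races, so $b$ is usually very sparse. Up to logarithms, the races cost $R$ and the screen costs $\lambda_k/R$. Our choice of $R$ balances the two.

We write $a\lesssim b$ if $a\le c(\log k)^cb$ for a constant $c$ depending only on $F$.

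**Proposition 5.3.** *For a suitable $c_1$ and all large $k$, the following holds. Let $p(s)$ be a path of positive probability vectors such that each $F^{-1}(p_i(s))$ is $1$-Lipschitz. Then, with derivative bounds holding almost everywhere:*

1. *The score of $(\omega,Y_1,Y_2)$ has norm at most some $\gamma\lesssim R$.*
2. *If $p_i<\eta$, then $q_i\le p_i/2$.*
3. *The errors $\epsilon_i=q_i-w_i/W$ satisfy $|\epsilon_i|\le\eta/k^2$ and $|\dot\epsilon_i|\le\eta/k^2$.*
4. *We have $0<\beta_i\le1/2$ and $|\dot\beta_i|\lesssim R\,I(\beta_i)$.*

*Proof sketch.* The margin of a Poisson race is independent of its winner, so the candidate has law very close to $w/W$. An outcome with $p_i<\eta$ can be provisional only after a rare failure. The screen makes this rarer still as $p_i\to0$. The missing mass is then positive and varies slowly. ∎

### 5.3. Removing the seed

*Proof of the upper bound in Theorem 3.2.* By (1) and connectedness, the support of $M(x)$ does not depend on $x$. Delete the unused outcomes and split another outcome into equally likely parts. We may thus assume that all $p_i$ are positive and that $k$ exceeds any given constant.

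The output of Algorithm 1 is a function of $(\omega,Y_1,Y_2,Y_3)$. We have $P(Y_3<0)=1-\sum_i\beta_i/k=\theta$, and $(\iota,Y_3)$ is independent of the provisional outcome. So outcome $i$ has probability
$$\beta_i/k+\theta q_i=p_i .$$

Write $(Y_1,Y_2,Y_3)=S_\omega(x)+Z$. Let $A_\omega$ be the linear map on $\mathbb R^{\mathcal D}$ with $A_\omega(\mu e_x)=S_\omega(x)$. Let $Z_4\in\mathbb R^{\mathcal D}$ be independent of $(\omega,Z)$, with independent coordinates of law $F$. Define
$$S(x)=(0,\ \mu e_x,\ 0),\qquad N=(\omega,\ Z_4,\ Z-A_\omega Z_4).$$
This is an additive mechanism in the sense of Definition 3.1. The bijection $(\omega,y,z)\mapsto(\omega,y,z+A_\omega y)$ carries its output to
$$(\omega,\ \mu e_x+Z_4,\ S_\omega(x)+Z). \tag{4}$$
Hence it simulates $M$, and it has the same privacy as (4).

Let $x,x'$ be adjacent. By Blackwell's theorem, some kernel maps $F$ to the law of $M(x)$ and $F(\cdot-\mu)$ to the law of $M(x')$. Let $p(s)$ be the image of $F(\cdot-s)$ for $0\le s\le\mu$. By (1), this path satisfies the hypothesis of Proposition 5.3. Move the middle statistic in (4) along $(\mu-s)e_x+se_{x'}$.

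The total score is the sum of the scores of the four blocks. Since $\int_x^\infty V'\,dF=F'(x)$, we have $\|V'(Z_3)\|_F\le2$. So the middle block contributes at most $4$ to the norm. By parts 1 and 4 of Proposition 5.3, the other blocks contribute $\lesssim R$. Lemma 5.1 now shows that (4) is $f_{C\mu}$-DP with $C\lesssim\sqrt{\lambda_k}$. ∎

## 6. Discussion

Canonical noise represents every private test without loss. With many outcomes and a regular guarantee, every additive representation loses a polynomial factor in the worst case, and the tail of the canonical noise determines the exponent. This happens even for a procedure that consists of one selection followed by one test.

Several questions remain. We have not determined the logarithmic factors, or the least $k$ with $C_F(k)>1$. For pure DP on Hamming spaces, our bounds leave the exponent between $1/4$ and $1/2$. The lower bounds for unrestricted noise take $\mu$ small relative to $k$, and the price at a fixed $\mu$ is open.

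The lower bounds also depend on very small probabilities of a false report, so they do not rule out cheaper simulation with a fixed error in total variation. The upper bound is an existence result, and we make no claim that it can be implemented efficiently.

## Appendix: Proofs

### A.1. Lower bounds

**Proof of Lemma 4.4.** Let $a$ attain the maximum in $\lambda_m$, and put $\pi=P(B_m\ge a)$. Let $\operatorname{osc}$ be the modulus of continuity of $F'$. Choose $\ell$ and $\rho_0$ so that $\operatorname{osc}(\rho_0)+2m^2/\ell\le I(\pi)$. For adjacent $x,x'$, (1) gives
$$\|P_{x'}-P_x\|\le\rho,\qquad P_{x'}(E)-P_x(E)\le\rho\,\big(I(P_x(E))+\operatorname{osc}(\rho)\big). \tag{5}$$

Let $\bar P_v$ be the average of $P_x$ over the box $v+\{0,\dots,\ell-1\}^m$, and put $D_i(v)=\bar P_{v+e_i}-\bar P_v$. The boxes at adjacent $v,v'$ have a symmetric difference of relative size at most $2m/\ell$. Hence $\|D_i(v)-D_i(v')\|\le2m\rho/\ell$.

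Fix $v\in\{0,\dots,n-1\}^m$ and $\sigma\in\{-1,1\}^m$, and walk from $v$ to $v+\sigma$ one coordinate at a time. The last bound gives
$$\Big\|\bar P_{v+\sigma}-\bar P_v-\sum_i\sigma_iD_i(v)\Big\|\le 2m^2\rho/\ell .$$
Averaging (5) over the box and using concavity of $I$, we obtain
$$\sum_i\sigma_iD_i(v)(E)\le\rho\,\big(I(\bar P_v(E))+I(\pi)\big). \tag{6}$$

Let $\zeta_i(y)\in\{-1,1\}$ be the sign of the density of $D_i(v)$ at $y$. Put $E_\sigma=\{y:\langle\sigma,\zeta(y)\rangle\ge a\}$. For uniform $\sigma$ and each $y$,
$$P(y\in E_\sigma)=\pi,\qquad \mathbb E[\sigma_i;\,y\in E_\sigma]=\zeta_i(y)\,\lambda_mI(\pi)/m .$$
Take $E=E_\sigma$ in (6), average over $\sigma$, and use concavity again. This gives
$$\sum_i\|D_i(v)\|\le2\rho m/\lambda_m .$$

Averaging over $v$, we find an index $i$ and a line in direction $i$ along which the $n$ terms $\|D_i(v)\|$ sum to at most $2n\rho/\lambda_m$. Let $x$ be the first point of that line. Since $\|\bar P_v-P_v\|\le\ell\rho$ at both $v=x$ and $v=x+ne_i$, the claim follows. ∎

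**Proof of the lower bound in Theorem 3.2.** Fix $C>C_F(k)$. For small $\mu$, set
$$\rho=C\mu,\qquad n=\lfloor\lambda_m/(16\rho)\rfloor,\qquad d=\lceil3\log m/\mu\rceil .$$
On the grid $\{-d-1,\dots,n+\ell\}^m$, put $t_i(x)=\log m+\mu x_i/3$. By Lemma 4.2, some $f_\rho$-DP additive mechanism simulates $M_t$.

For small $\mu$, Lemma 4.4 gives $x$ and $x'=x+ne_i$ with $\mathrm{TV}(P_x,P_{x'})\le1/8$. Lemma 4.3, with $x^+=x-de_i$, yields $\mu n/3\le d\rho+\log4$. Letting $\mu\to0$,
$$\frac{\lambda_m}{48C}\le3C\log m+\log4\le5C\log k .$$
The proof of Lemma 5.2 below shows that $\|B_m\|_F\le2\lambda_m$. Also $\lambda_m\ge\mathbb E|B_m|\ge1$, so $\lambda_k\le\|B_k\|_F\le2\lambda_m+1\le3\lambda_m$. Therefore $C^2\ge\lambda_k/(720\log k)$. ∎

**Proof of Lemma 4.5.** For $\vartheta\in[-\frac12,\frac12]^m$, let the database $X$ have independent entries with $\mathbb EX_{ji}=\vartheta_i$. Put $\psi(\vartheta)=\mathbb E\Psi(X)$. Then
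$$\partial_i\psi=\sum_{j=1}^n\mathbb E\Big[\Psi_j(X_j)\,\frac{X_{ji}-\vartheta_i}{1-\vartheta_i^2}\Big],\qquad \Psi_j(X_j)=\mathbb E[\Psi(X)\mid X_j].$$
The range of $\Psi_j$ has diameter at most $\kappa$, so its variance is at most $\kappa^2/2$. The variables $(X_{ji}-\vartheta_i)/\sqrt{1-\vartheta_i^2}$ are centered and orthonormal. By Bessel's inequality, for each $j$ the squared norms of the summands add up over $i$ to at most $\frac43\cdot\frac{\kappa^2}2\le\kappa^2$. Hence
$$\sum_i\|\partial_i\psi\|^2\le n^2\kappa^2 .$$

Integrating over the cube, we find $i$ and a segment in direction $i$, from $\vartheta$ with $\vartheta_i=-\frac12$ to $\vartheta'$ with $\vartheta'_i=\frac12$, such that $\|\psi(\vartheta)-\psi(\vartheta')\|\le n\kappa/\sqrt m$.

The Efron–Stein inequality gives $\mathbb E\|\Psi(X)-\psi(\vartheta)\|^2\le n\kappa^2/2$. So $\|\Psi(X)-\psi(\vartheta)\|\le\kappa\sqrt n$ with probability at least $1/2$. By Hoeffding's inequality, all column sums are within $\Delta$ of their means with probability at least $7/8$. Choose $x$ with both properties for $\vartheta$, and $x'$ with both properties for $\vartheta'$. ∎

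For the next two proofs, set
$$t_i(x)=\log m+\frac\mu6\Big(\Sigma_i(x)+\frac n2+\Delta\Big),\qquad d=\Big\lceil\frac{3\log m}\mu+\Delta\Big\rceil .$$
These statistics have sensitivity $\mu/3$. The databases from Lemma 4.5 satisfy $t_l(x)\ge\log m$ for all $l$, $t_i(x)\le\log m+\mu\Delta/3$ and $t_i(x')\ge\mu n/6$.

Column $i$ of $x$ has at least $n/4-\Delta/2$ positive entries. If $n\ge6d$, we can flip $d$ of them and obtain a database $x^+$ as in Lemma 4.3.

**Proof of Theorem 3.3.** Fix $C>C_F^{\mathrm H}(k)$, and set
$$\rho=C\mu,\qquad \kappa=\rho\sqrt{\mathcal I_F}/2,\qquad n=\lfloor\sqrt m/(16\kappa)\rfloor .$$
Let $(P_x)$ be an $f_\rho$-DP additive simulation of $M_t$. Let $\Psi(x)\in L^2$ be the square root of the density of $P_x$ with respect to a common dominating measure.

The $L^2$ distance between $\sqrt{F'}$ and its translate by $\rho$ is at most $\kappa$. By Blackwell's theorem and data processing for the Hellinger distance, $\Psi$ satisfies the hypothesis of Lemma 4.5. So for small $\mu$,
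$$\mathrm{TV}(P_x,P_{x'})\le\|\Psi(x)-\Psi(x')\|\le\tfrac1{16}+2\kappa\sqrt n\le\tfrac18 .$$

If $n\ge6d$, Lemma 4.3 gives $\mu n/6\le d\rho+\log4$. If $n<6d$, the same inequality holds because $\rho\ge\mu$. As $\mu\to0$ we have $\rho\Delta\to0$, and so
$$\frac{\sqrt m}{48C\sqrt{\mathcal I_F}}\le3C\log m+\log4\le5C\log k .$$
Rearranging gives the claim. ∎

**Proof of Proposition 3.6.** Take $F$ Gaussian. Our normalization of $F$ does not affect the ratio $\rho/\mu$.

Privacy forces every difference $S(x)-S(x')$ to lie in the range of the noise covariance. After an affine change of coordinates, we may therefore assume that $N$ has independent coordinates of law $F$. The tradeoff function between any two releases is then $f_{\|S(x)-S(x')\|_2}$. In particular, Lemma 4.5 applies with $\Psi=S$ and $\kappa=\rho$.

Keep $\mu$ fixed and take $n$ large, so that $d=O(\sqrt n)$ and $x^+$ exists. Comparing the probabilities of outcome $i$ at $x^+$ and $x'$ gives
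$$\frac{\mu n}6-\log2\le\|S(x^+)-S(x')\|_2\le\rho\Big(d+\frac n{\sqrt m}+2\sqrt n\Big).$$
For large $n$, depending only on $\mu$ and $k$, this forces $\rho\ge\mu\sqrt m/7$. ∎

### A.2. The construction

**Proof of Lemma 5.2.** The law of $Z$ is the standard product Laplace law, reweighted by $2F'(K(\|z\|_\infty-L)_+)$. Under the Laplace law, $\|z\|_\infty\le L$ has probability at least $1/2$, and the weight there is one. So the normalizing constant is at least $1/2$.

Beyond $L$, the Laplace density of $\|z\|_\infty$ is at most $de^{-L}\le1/2$. Therefore $X=K(\|Z\|_\infty-L)$ has density at most $2F'/K\le F'$ on $(0,\infty)$. This proves part 1.

For part 2, take $\xi_0=V'(X)\mathbf 1\{X>0\}$. The function $V'$ is increasing, and $\int_x^\infty V'\,dF=F'(x)$. So $\mathbb E\xi_0\le1/2$, and any event of probability $F(-x)\le1/2$ satisfies
$$\mathbb E[\xi_0;E]\le F'(x)=I(P(E)).$$

For part 3, consider the largest value of $\mathbb E[(B_d)_+;E]$ as a function of $P(E)$. It is piecewise linear, with breakpoints at the values $P(B_d\ge a)$ for $a\ge1$, and is constant after the last breakpoint. At each breakpoint it is at most $\lambda_dI$. Since $I$ is concave and increasing on $[0,1/2]$, the bound holds on that whole interval.

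By symmetry, $\|B_d\|_F\le2\lambda_d$. The signs of $Z$ are independent and uniform, so this is the claim for $v\in\{-1,1\}^d$. Convexity and scaling extend it to all $v$. ∎

**Proof of Proposition 5.3.** We begin with the sizes of the parameters. We have $(k/3)^{1/4}\le R\le\sqrt k$. By (2) and regularity, $\nu\le1+32R\,r(32R)$ is bounded by a power of $k$. Hence $L=O(\log k)$, and $K\ge2$ for large $k$.

Put $H=h(\eta)$. By (3), $1\le H\lesssim1$. We will take $c_1\ge3$, and $k$ so large that $\log(1/\eta)\le R$ and $H\le k$. Since $\hat p_i-k^{-3}\le w_i\le\hat p_i$,
$$1-k^{-2}\le W\le1+k\eta .$$

The hypothesis gives $|\dot p_i|\le I(p_i)$. So $\log\hat p_i$ is $H$-Lipschitz and $\log w_i$ is $2H$-Lipschitz. Also $|\dot u_i|=|\dot p_i|/(2I(p_i/2))\le1$, by concavity of $I$.

By superposition of Poisson processes, $i_j$ has law $w/W$, and $G_j$ is standard exponential and independent of $i_j$. Moreover,
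$$P(p_{i_j}\le e\eta)\le2e^2k^4\eta^2. \tag{7}$$
It follows that $P(g_j=2)\ge e^{-1/5}-2e^2k^4\eta^2\ge1-1/e$.

*Part 1.* The quantity $\mathbf 1\{i=i_j\}G_j$ is the positive part of a difference of two logarithms: that of the minimum of the other $2k-1$ times, and that of the first time of outcome $i$. It is therefore $4H$-Lipschitz in $s$. Taking minima and maxima, each $g_j$ and each $b_{j,i}$ is $40H$-Lipschitz.

Let $J$ be the first $j$ with $g_j=2$, or $\nu$ if there is none. Then $P(J>j)\le e^{-j}$, and $b$ has at most $J$ nonzero entries. A nonnegative function has derivative zero at any zero where it is differentiable. Thus
$$\|\dot b\|_\infty\le40H,\qquad \|\dot b\|_1\le40HJ .$$

For an event $E$ of probability $a=F(-x)\le1/2$,
$$\mathbb E[J;E]\le\sum_{j=0}^{\nu-1}\min\{a,e^{-j}\}\le a\min\{\nu,\ \log(1/a)+3\}.$$
If $x\le32R$, then $\log(1/a)+3\le4+32R\,r(x)$ by (2). If $x>32R$, then $\nu\le1+32R\,r(x)$. Since $a\,r(x)=I(a)$, we get $\|J\|_F\le36R$.

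By Lemma 5.2, the scores of $Y_1$ and $Y_2$ have norms at most
$$160LH(36R+K)\qquad\text{and}\qquad (L/R)(2\lambda_k+K).$$
Their sum $\gamma$ satisfies $\gamma\lesssim R$.

*Part 2.* Call a run *good* if some $g_j$ equals $2$, $\|Z_1\|_\infty<2L$ and $\|Z_2\|_\infty<2L$. By Lemma 5.2, a run fails to be good with probability at most $e^{-\nu}+2\tau(KL)\le3\delta$.

In a good run, the first race with $g_j\ge1$ has $b_{j,i_j}=1$. So the largest entry of $Y_1$ occurs where $b$ is positive, and the candidate $i$ has $p_i>\eta$. Then $u_i\le\log(1/\eta)\le R$, so the candidate is kept.

Now let $p_i<\eta$. If $u_i\le16R$, the preceding paragraph and (2) give
$$q_i\le3\tau(32R)\le3\tau(2u_i)\le3p_i^2 .$$
Suppose instead that $u_i>16R$. Since $\min_lu_l\le\log k\le R$, any provisional outcome $i$ satisfies $u_i\le3R+2(R/L)\|Z_2\|_\infty$. This forces $\|Z_2\|_\infty\ge L+Lu_i/(4R)$, so $q_i\le\tau(8u_i)\le p_i^2$. In both cases $q_i\le p_i/2$.

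*Part 3.* Define $b^\circ$ in the same way as $b$, but with $g_j^\circ=\min\{2,10G_j\}$ in place of $g_j$. We compare $q$ with $w/W$ in three steps.

(a) *The ideal candidate.* Consider the candidate computed from $4Lb^\circ+Z_1$. The heights in $b^\circ$ depend only on $(G_j)$, and the coordinates of $Z_1$ are exchangeable. So, given the seed, the chance that $(j,i)$ is the largest entry depends only on $(G_l)$, on $j$, and on whether $i=i_j$.

The winners are independent of $(G_l)$, whose law does not depend on $p$. Hence this candidate equals $i$ with probability
$$(1-\kappa_0)\,w_i/W+\kappa_0/k,$$
where $\kappa_0$ does not depend on $p$. Here $\kappa_0(k-1)/k$ is the probability that the largest entry is not the winner of its race, which is at most $2\delta$. So this law differs from $w_i/W$ by at most $4\delta$, and the difference has derivative at most $16H\delta$ in absolute value.

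(b) *The cutoff.* Let $\Gamma(y)$ be the probability that $y+Z_1$ produces candidate $i$. By Lemma 5.2, $\Gamma$ is $(\nu k+K)$-Lipschitz in $\ell_\infty$. So for each seed, $\Gamma(4Lb)-\Gamma(4Lb^\circ)$ is bounded by one in absolute value and is $320LH(\nu k+K)$-Lipschitz in $s$.

Fix $s$. If no race has a tie and every winner has $p_{i_j}>e\eta$, this difference vanishes in a neighborhood of $s$. By (7), the remaining seeds have probability at most $2e^2\nu k^4\eta^2$. By dominated convergence, the expected difference and its derivative are at most $k^{c_0}\eta^2$ in absolute value. The exponent $c_0\ge0$ depends on $F$ but not on $c_1$, because $H\le k$.

(c) *The screen.* Replacement changes the probability of outcome $i$ by the difference of the probabilities of two events. Both are determined by $(Y_1,Y_2)$ and have probability at most $3\delta$. By part 1 and Lemma 5.1, each has derivative at most
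$$\gamma I(3\delta)\le3\gamma e^{-32R}r(32R)$$
in absolute value.

The errors in (a) and (c) decay faster than any power of $k$. Choosing $c_1=c_0+3$ proves part 3 for large $k$.

*Part 4.* The bounds on $W$ give $0<\theta<1$ and $|\dot\theta|\le2H$, and
$$\sum_i\beta_i=k(1-\theta)\le\tfrac14+\tfrac1k\le\tfrac12 .$$
If $p_i<\eta$, part 2 gives $kp_i/2\le\beta_i\le kp_i$. If $p_i\ge\eta$, then $\beta_i=\beta_i^\circ-k\theta\epsilon_i$, where
$$\beta_i^\circ=k(p_i-w_i)+\frac{w_i}4=\frac{k^{-2}p_i}{p_i+k^{-3}}+\frac{w_i}4\ \ge\ \frac{p_i}4\ \ge\ \frac\eta4 .$$
In this case part 3 gives $\beta_i\ge\beta_i^\circ/2$. So every $\beta_i$ is positive, and hence at most $1/2$.

We turn to the derivatives. Suppose that $p_i\ge\eta$. Both terms of $\beta_i^\circ$ have logarithmic derivative at most $2H$ in absolute value. Therefore
$$|\dot\beta_i|\le2H\beta_i^\circ+(2H+1)\eta/k\lesssim\beta_i\le I(\beta_i).$$
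Suppose that $p_i<\eta$. Lemma 5.1 and part 2 give $|\dot q_i|\le\gamma I(q_i)\le\gamma I(p_i)$. Using (3) in the last step,
$$|\dot\beta_i|\le k(1+2H+\gamma)\,I(p_i)\lesssim R\,\beta_i\,h(p_i)\le R\,\beta_i\,h(\beta_i/k)\lesssim R\,I(\beta_i).$$
This completes the proof. ∎
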